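\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\Arr{{\rm Arr}}
\def\Emp{{\rm emp}}
\def\Sorted{{\rm Sorted}}
\def\Perm{{\rm Perm}}
\def\Fail{{\rm Fail}}
\def\Pos{{\rm Pos}}
\def\Dom{{\rm Dom}}
\def\FV{{\rm FV}}
\def\True{{\rm true}}
\def\False{{\rm false}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\Proof{\noindent{\em Proof.}\quad}
\def\Done{\hfill$\Box$\medskip}

\begin{document}

\title{Factorial Lower Bound for Modular SMT Translations of Symbolic Heaps with Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper shows that the factorial case analysis in Kimura and Tatsuta's decision procedure for symbolic heaps with arrays cannot be avoided by any modular translation into Presburger arithmetic, that is, by any translation that treats pure parts as black boxes. For each $n\ge3$ we give a valid quantifier-free entailment of size $O(n^4)$, with $n$ arrays on each side, that needs at least $n!$ theory lemmas. The bound is unconditional and exact. It allows heap encodings of any size with any auxiliary variables, arbitrary new linear and divisibility atoms in the lemmas, and free propositional reasoning. Conversely, $n!$ times a polynomial suffices for quantifier-free single-conclusion entailments with conjunctive pure parts and $n$ spatial atoms in the antecedent. For arbitrary algorithms, we show that a subclass decidable in time $n!\cdot{\rm poly}$ is equivalent to circuit satisfiability with about $\log_2n!$ inputs, so time $(n!)^{1-\varepsilon}\cdot{\rm poly}$ is impossible under the strong exponential time hypothesis. Under the exponential time hypothesis, time $2^{o(n\log n)}\cdot{\rm poly}$ is impossible even without pure parts.
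\end{abstract}

\section{Introduction}

Verifiers based on separation logic prove memory safety by passing entailments between heap descriptions to a checker. For programs with arrays the checker has to calculate with addresses, and it usually leaves this task to an SMT solver. Our goal is to determine how the work of such a checker grows with the number of arrays.

The heap descriptions we consider are {\em symbolic heaps} $\Pi\land\Sigma$. The pure part $\Pi$ is an arithmetical condition. The spatial part $\Sigma$ lists disjoint pieces of memory, joined by the separating conjunction $*$. Each piece is a cell $a\mapsto b$ or an array $\Arr(a,b)$. An {\em entailment} $\Pi\land\Sigma\vdash\Pi'\land\Sigma'$ is valid if every model of its antecedent satisfies its succedent.

Kimura and Tatsuta~\cite{KT17,KT21} decided such entailments, also with several succedents and with existential variables that do not affect array sizes. Their procedure enumerates the orders in which the pieces can lie in memory. With $n$ pieces on the left and $m$ on the right, it produces $n!$ {\em sorted} entailments, each with $m!$ succedents, and translates them into Presburger formulas. In \cite[Sections 5 and 7]{KT17} they identified this decomposition as the bottleneck. They reduced its cost by unsatisfiability checks and an invertible frame rule, and they proposed splitting entailments as a further remedy.

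The known complexity results do not tell us how far such improvements can go. Brotherston et al.~\cite{BGK17} proved that satisfiability of symbolic heaps with arrays and conjunctive pure parts is NP-complete. They also gave a Presburger translation of polynomial size for a class of entailments that includes the quantifier-free ones. Brotherston and Kanovich~\cite{BK18} and Su et al.~\cite{SWS24} studied the complexity of related systems with pointer arithmetic. These results are consistent with a checker that takes about $2^n$ steps. In particular, a good solver might refute a small translated formula without ever visiting all the orders.

Lower bounds for SMT solvers usually count {\em theory lemmas}, the arithmetically valid clauses that a solver learns. Hadarean et al.~\cite{HHK15} proved a factorial bound for two particular encodings of a concurrent program, assuming that lemmas use only atoms of the input. This is the closest published result we know. The assumption matters, because new atoms can shorten refutations exponentially~\cite{BDM08}. Robere et al.~\cite{RKG18} introduced the proof system ${\rm Res}^*(T)$ to model solvers that create new atoms. To answer our question we must allow new atoms, and we must also allow every encoding of the heap.

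Our motivating example is the spatial formula
\[
\Sigma_n\ \equiv\ \Arr(x_1+1,x_1+t)*\cdots*\Arr(x_n+1,x_n+t),
\]
which describes $n$ blocks of the same unknown size $t$. The main result (Theorem~\ref{thm:lower}) gives, for $n\ge3$, a conjunction $\Pi_n$ of $O(n^4)$ linear constraints such that
\[
\Pi_n\land\Sigma_n\ \vdash\ u=0\land\Sigma_n
\]
is valid and needs at least $n!$ theory lemmas, however $\Sigma_n$ is encoded. The encoding may have any size and any auxiliary variables, and the lemmas may contain any linear or divisibility atoms. The restriction is that the pure parts reach the solver unchanged and the encoding does not mention variables that occur only in them. One lemma for each order is enough, so in this setting the decomposition of the antecedent cannot be shortened by even one case.

We complement this in two directions. For quantifier-free single-conclusion entailments with conjunctive pure parts, $n!$ times polynomially many lemmas always suffice (Theorem~\ref{thm:upper}). Thus, in this class, the factor $m!$ can be removed and the factor $n!$ cannot. For arbitrary algorithms we obtain conditional bounds. A class in which each order is checked by linear programming is equivalent to circuit satisfiability with about $\log_2n!$ inputs (Theorem~\ref{thm:circuit}). This rules out time $(n!)^{1-\varepsilon}\cdot{\rm poly}$ under the strong exponential time hypothesis (SETH). Under the exponential time hypothesis (ETH), time $2^{o(n\log n)}\cdot{\rm poly}$ is impossible even without pure parts (Theorem~\ref{thm:eth}).

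The proof of the main result builds, for each order of the arrays, a truth assignment that looks like a counter-model to the propositional part of the solver. We show that any two of these assignments agree only on literals that hold together in a real store. Hence no lemma excludes two of them. Counting such assignments follows Hadarean et al.~\cite{HHK15}; our task is to define them on all possible atoms and for an unknown encoding. The pure part borrows two ideas from proof complexity: a contradiction that can be moved around a graph, as in Tseitin's formulas~\cite{Tseitin68}, and variables selected by a pointer, as in Raz and McKenzie~\cite{RM99}. Combining two solutions into a forbidden one is familiar from lower bounds for integer programming formulations~\cite{KW15,LVZ22}.

Section 2 fixes the logic and the model of solvers. Section 3 states the bounds on theory lemmas, and Section 4 proves the lower bound. Section 5 treats arbitrary algorithms. Section 6 lists the remaining questions.

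\section{Symbolic Heaps with Arrays and SMT Refutations}

This section first recalls the quantifier-free part of the system of \cite{KT17}. Then it defines refutations and modular translations.

\subsection{Syntax and Semantics of Symbolic Heaps}

Terms $a,b$ are built from variables and natural numbers by $+$. We write $kx$ for the sum of $k$ copies of $x$, and $[n]$ for $\{1,\ldots,n\}$. A pure part $\Pi$ is a conjunction of formulas $a=b$, $a\ne b$, $a\le b$ and $a<b$. Spatial parts are given by
\[
\Sigma::=\Emp\mid a\mapsto b\mid\Arr(a,b)\mid\Sigma*\Sigma .
\]
We call $a\mapsto b$ and $\Arr(a,b)$ {\em spatial atoms}. A {\em store} $s$ maps variables to $\N$. A {\em heap} $h$ is a finite partial map from $\N\setminus\{0\}$ to $\N$. Pure parts have their usual meaning, and $s,h$ satisfies

\smallskip
\begin{tabular}{ll}
$\Emp$ & iff $\Dom(h)=\emptyset$,\\
$a\mapsto b$ & iff $\Dom(h)=\{s(a)\}$ and $h(s(a))=s(b)$,\\
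$\Arr(a,b)$\quad & iff $s(a)\le s(b)$ and $\Dom(h)=\{s(a),\ldots,s(b)\}$,\\
$\Sigma_1*\Sigma_2$ & iff $h$ is a disjoint union of $h_1,h_2$ with $s,h_i\models\Sigma_i$.
\end{tabular}
\smallskip

A {\em simple entailment} has the form $\Pi\land\Sigma\vdash\Pi'\land\Sigma'$. We use $n\ge1$ and $m\ge0$ for the numbers of spatial atoms in $\Sigma$ and $\Sigma'$, and $L$ for the size of the entailment. A {\em counter-model} is a pair $s,h$ that satisfies the antecedent and not the succedent. Simple entailments have no existential variables, so they belong to the class decided in \cite{KT17}.

Let $\Perm(\Sigma)$ be the set of orderings of the spatial atoms of $\Sigma$. Suppose that the $i$-th atom of $\Sigma^\circ\in\Perm(\Sigma)$ has first address $a_i$ and last address $b_i$; these are the same term for a points-to atom. Following \cite{KT17}, we put
\[
\Sorted(\Sigma^\circ)\ \equiv\ 0<a_1\ \land\ \bigwedge_{i\le n}a_i\le b_i\ \land\ \bigwedge_{i<n}b_i<a_{i+1}.
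\]
A store extends to a model of $\Sigma$ iff it satisfies $\Sorted(\Sigma^\circ)$ for some $\Sigma^\circ\in\Perm(\Sigma)$.

A term is {\em homogeneous} if it is a sum of variables, where $0$ is the empty sum. A {\em homogeneous system} is a conjunction of formulas $a=b$, $a\le b$, $a<b$ with homogeneous $a,b$. By scaling, such a system is solvable over $\N$ iff it is solvable over the nonnegative rationals with each $a<b$ read as $a+1\le b$. So it is decidable in polynomial time by linear programming~\cite{Khachiyan79}. A simple entailment is {\em homogeneous} if its pure parts are homogeneous systems and all its spatial atoms have the form $\Arr(a+1,b)$ with homogeneous $a,b$.

\subsection{Refutations}

We give the solver a larger language than that of entailments. {\em Extended terms} $\tau$ are built from variables and integers by $+$, $-$ and $\lfloor\cdot/c\rfloor$, where $c$ is a positive integer. An {\em atom} is $\tau\ge0$ or $\tau=0$, and a {\em literal} is an atom or its negation. Comparisons are read as literals in the obvious way; for example, $a\le b$ is $b-a\ge0$. Divisibility is expressed by $\tau-c\lfloor\tau/c\rfloor=0$. Variables still range over $\N$.

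\begin{definition}
A {\em conflict} is a finite set of literals that no store satisfies. Let $F$ be a Boolean combination of atoms. A {\em refutation} of $F$ is a finite set $\mathcal K$ of conflicts with the following property: every assignment of truth values to atoms that makes $F$ true also makes all literals of some member of $\mathcal K$ true. The {\em size} of the refutation is $|\mathcal K|$.
\end{definition}

A theory lemma is the negation of a conflict. So a refutation is a set of lemmas that makes $F$ propositionally unsatisfiable. Conflicts may be arbitrarily long and may contain atoms that do not occur in $F$. We charge nothing for finding them, for checking them, or for propositional reasoning. In particular, a ${\rm Res}^*(T)$ proof~\cite{RKG18} over linear arithmetic that uses $k$ theory clauses gives a refutation of size at most $k$.

We need only one property of extended terms.

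\begin{lemma}\label{lem:linear}
For every extended term $\tau$ over a finite set $X$ of variables, there are a rational linear form $f$ in the variables of $\tau$ and an integer $M\ge1$ such that $\tau(s+d)=\tau(s)+f(d)$ for all $s\in\Z^X$ and $d\in(M\Z)^X$.
\end{lemma}
\Proof
We use induction on $\tau$. Variables and constants are clear. For sums and differences we multiply the two moduli. Suppose that $f,M$ work for $\tau$. Then $f$ takes integer values on $(M\Z)^X$, so its values on $(cM\Z)^X$ are divisible by $c$. Hence $f/c$ and $cM$ work for $\lfloor\tau/c\rfloor$.
\Done

\subsection{Modular Translations}

\begin{definition}
A {\em modular translation} assigns to spatial parts $\Sigma,\Sigma'$ a Boolean combination $T_{\Sigma,\Sigma'}[\cdot,\cdot]$ of atoms and two placeholders. Its variables are those of $\Sigma,\Sigma'$ and fresh ones. For all pure parts $\Pi,\Pi'$, the formula $T_{\Sigma,\Sigma'}[\Pi,\Pi']$ must be unsatisfiable iff $\Pi\land\Sigma\vdash\Pi'\land\Sigma'$ is valid.
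\end{definition}

There is no bound on the size of $T$ or on the time to compute it. A procedure with several solver calls is represented by the disjunction of its queries, which lets the calls share their lemmas.

The procedure of Kimura and Tatsuta is modular on simple entailments. Indeed, the recursion of their translation $P$ is controlled by the spatial parts alone, and the pure parts are only copied and conjoined with further conditions. (We take $P$ from the journal version \cite[Fig.~1]{KT21}, whose clause (ArrArr) also compares start addresses.) The translation of Brotherston et al.~\cite{BGK17} is modular on simple entailments as well.

The lower bound uses only the following weaker notion.

\begin{definition}
An {\em encoding} of $\Sigma$ is a Boolean combination $E$ of atoms over $\FV(\Sigma)$ and fresh variables $\vec w$ such that $s,h\models\Sigma$ implies $s\models\exists\vec wE$. It is {\em exact} if, conversely, every store satisfying $\exists\vec wE$ extends to a model of $\Sigma$.
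\end{definition}

\begin{lemma}\label{lem:modular}
Let $T$ be a modular translation, let $\Sigma_1$ consist of some of the spatial atoms of $\Sigma$, and let $\FV(\Sigma_2)\subseteq\FV(\Sigma)$. Then $E\equiv T_{\Sigma_1,\Sigma_2}[\True,\False]$ is an encoding of $\Sigma$. Every refutation of $T_{\Sigma_1,\Sigma_2}[\Pi,\Pi']$ is a refutation of $\Pi\land E\land\neg\Pi'$.
\end{lemma}
\Proof
We omit the subscripts of $T$. Let $s,h\models\Sigma$, and let $\Pi_s$ be the conjunction of $x=s(x)$ for $x\in\FV(\Sigma)$. The entailment $\Pi_s\land\Sigma_1\vdash\False\land\Sigma_2$ is invalid, so some store $s'$ satisfies $T[\Pi_s,\False]$. The formula $T[\False,\False]$ is unsatisfiable, since it translates a valid entailment. Hence $s'$ satisfies $\Pi_s$ and $E$, which gives $s\models\exists\vec wE$. The second claim holds because $\Pi\land E\land\neg\Pi'$ propositionally implies $T[\Pi,\Pi']$.
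\Done

\section{Bounds on Number of Theory Lemmas}

\subsection{Translation without Permuting Succedents}

This subsection removes the factor $m!$. The point is that disjoint intervals inside a finite set cover it as soon as their total size is large enough, whatever their order.

Let $a_i,b_i$ be the first and last addresses of the $i$-th atom of $\Sigma^\circ\in\Perm(\Sigma)$, and let $a'_j,b'_j$ be those of the $j$-th atom of $\Sigma'$. The set $\Fail(\Sigma^\circ,\Sigma')$ consists of the following conjunctions, for all applicable indices:
\begin{enumerate}
\item[(a)] $b'_j<a'_j$;
\item[(b)] $a'_j\le b'_l\land a'_l\le b'_j$, where $j<l$;
\item[(c)] $a'_j<a_1$;\quad $b_n<b'_j$;\quad $b_i+1<a_{i+1}\land b_i<b'_j\land a'_j<a_{i+1}$;
\item[(d)] $\sum_j(b'_j+1)+\sum_ia_i<\sum_i(b_i+1)+\sum_ja'_j$;
\item[(e)] when the $j$-th atom of $\Sigma'$ is $a'_j\mapsto c'$: the formula $a_i\le a'_j\land a'_j\le b_i$ if the $i$-th atom of $\Sigma^\circ$ is an array, and $a_i=a'_j\land c\ne c'$ if it is $a_i\mapsto c$.
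\end{enumerate}
There are at most $m+\binom m2+m(n+1)+1+mn\le(m+n+1)^2$ of them.

\begin{lemma}\label{lem:fail}
Let $s\models\Sorted(\Sigma^\circ)$. There is a heap $h$ with $s,h\models\Sigma$ and $s,h\not\models\Sigma'$ iff $s$ satisfies a member of $\Fail(\Sigma^\circ,\Sigma')$.
\end{lemma}
The proof is in the appendix. We define
\[
Q_{\Sigma,\Sigma'}[\Pi,\Pi']\ \equiv\ \Pi\land\bigvee_{\Sigma^\circ\in\Perm(\Sigma)}\Bigl(\Sorted(\Sigma^\circ)\land\bigl(\neg\Pi'\lor\bigvee\Fail(\Sigma^\circ,\Sigma')\bigr)\Bigr).
\]

\begin{theorem}[Upper Bound]\label{thm:upper}
{\rm(1)} $Q$ is a modular translation. For a valid simple entailment with $q$ conjuncts in $\Pi'$, the formula $Q_{\Sigma,\Sigma'}[\Pi,\Pi']$ has a refutation of size at most $n!\,(q+(m+n+1)^2)$.

{\rm(2)} Given a homogeneous entailment and $\Sigma^\circ\in\Perm(\Sigma)$, one can decide in polynomial time whether some counter-model satisfies $\Sorted(\Sigma^\circ)$. Hence homogeneous entailments are decidable in time $n!\cdot L^{O(1)}$.
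\end{theorem}
\Proof
(1) By Lemma~\ref{lem:fail}, the formula is satisfiable iff there is a counter-model. It is propositionally equivalent to the disjunction of the conjunctions $\Pi\land\Sorted(\Sigma^\circ)\land\gamma$, where $\gamma$ is the negation of a conjunct of $\Pi'$ or a member of $\Fail(\Sigma^\circ,\Sigma')$. If the entailment is valid, each of these is a conflict, and together they form a refutation.

(2) Here (e) does not occur. Every last address is homogeneous, and every first address is a homogeneous term plus $1$. In $\Sorted(\Sigma^\circ)$ and (a)--(d), we drop the true literal $0<a_1$, cancel equal constants, and rewrite $a+1\le b$ as $a<b$ and $b<a+1$ as $b\le a$. We split a negated equation into two cases. This leaves polynomially many homogeneous systems.
\Done

\subsection{Hard Entailments}

Recall that $\Sigma_n$ is the separating conjunction of $\Arr(x_i+1,x_i+t)$ for $i\in[n]$. We first make the order of these arrays available to the pure part, using the standard description of permutations by doubly stochastic matrices. Let $\Pos_n$ be the conjunction of the $3n$ equations
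\[
\sum_kp_{ik}=t\quad(i\in[n]),\qquad
\sum_ip_{ik}=t\quad(k\in[n]),\qquad
x_i+t=\sum_kk\,p_{ik}\quad(i\in[n]).
\]
For a permutation $\pi$ of $[n]$, we say that a store {\em has layout $\pi$} if, for all $i$, it satisfies $x_i=(\pi(i)-1)t$, $p_{i\pi(i)}=t$, and $p_{ik}=0$ for $k\ne\pi(i)$. Such a store satisfies $\Pos_n$.

\begin{lemma}\label{lem:layout}
A store extends to a model of $\Pos_n\land\Sigma_n$ iff it satisfies $t\ge1$ and has layout $\pi$ for some $\pi$.
\end{lemma}
\Proof
The if part is immediate. For the only-if part, we have $t\ge1$ because arrays are nonempty, and $x_i+t\le nt$ by $\Pos_n$. So $n$ disjoint intervals of size $t$ lie in $[nt]$. They fill it, and hence $x_i+t=\pi(i)t$ for a permutation $\pi$.

We determine row $i$ of $(p_{il})$ by induction on $k=\pi(i)$. Each column $l<k$ has sum $t$ and already contains $t$ in row $\pi^{-1}(l)$. So $p_{il}=0$ for $l<k$. Then $\sum_l(l-k)p_{il}=(x_i+t)-kt=0$ gives $p_{il}=0$ for $l>k$. Thus $p_{ik}=t$.
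\Done

Next we take a variable $u$ and variables $y^k_{ij}$ for $i,j,k\in[n]$ with $i\ne j$. We call the latter {\em $y$-variables}. Let $\Pi_n$ be the conjunction of $\Pos_n$ and the inequalities
\begin{align*}
R^k_i:&\quad \sum_{j\ne i}y^k_{ij}\le(n-1)t &&(i,k\in[n]),\\
C^{kl}_{ij}:&\quad p_{ik}+p_{jl}+u\le y^k_{ij}+y^l_{ji} &&(i,j,k,l\in[n],\ i<j).
\end{align*}
The entailment $H_n$ is $\Pi_n\land\Sigma_n\vdash u=0\land\Sigma_n$. It is homogeneous and has $O(n^4)$ symbols.

We say that $\pi$ {\em selects} the variables $y^{\pi(i)}_{ij}$ and the inequalities $R^{\pi(i)}_i$ and $C^{\pi(i)\pi(j)}_{ij}$. The other $y$-variables and inequalities are {\em unselected}.

\begin{lemma}\label{lem:valid}
For $n\ge2$, $H_n$ is valid, and its antecedent has a model with each of the $n!$ layouts.
\end{lemma}
\Proof
A model of the antecedent has some layout $\pi$. Adding up the inequalities selected by $\pi$, we obtain
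\[
n(n-1)t+\binom n2u\ \le\ \sum_i\sum_{j\ne i}y^{\pi(i)}_{ij}\ \le\ n(n-1)t .
\]
Hence $u=0$. For the second claim, put $u=0$ and give all $y$-variables the value of $t$.
\Done

\noindent{\bf Example.}\quad
Let $n=3$ and $x_2<x_3<x_1$, so that $\pi(1)=3$, $\pi(2)=1$ and $\pi(3)=2$. The selected inequalities become
\[
\begin{array}{lll}
y^3_{12}+y^3_{13}\le2t, & y^1_{21}+y^1_{23}\le2t, & y^2_{31}+y^2_{32}\le2t,\\[2pt]
2t+u\le y^3_{12}+y^1_{21},\quad & 2t+u\le y^3_{13}+y^2_{31},\quad & 2t+u\le y^1_{23}+y^2_{32}.
\end{array}
\]
Their sum gives $3u\le0$. If we remove any one inequality of the first line, the others allow $u>0$. If array $i$ moves to another position, its inequality in the first line is replaced by one over different $y$-variables. The lower bound rests on these two facts.

\subsection{Lower Bound}

\begin{theorem}[Factorial Lower Bound]\label{thm:lower}
Let $n\ge3$, and let $E$ be any encoding of $\Sigma_n$. Every refutation of $\Pi_n\land E\land u\ne0$ has size at least $n!$. For the encoding $\bigvee_{\Sigma^\circ\in\Perm(\Sigma_n)}\Sorted(\Sigma^\circ)$, there is a refutation of size exactly $n!$.
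\end{theorem}
Section 4 contains the proof. Together with Lemma~\ref{lem:modular}, the theorem gives the following.

\begin{corollary}[Modular Translations]\label{cor:modular}
For every modular translation and every $n\ge3$, each refutation of the translation of $H_n$ has size at least $n!$.
\end{corollary}

The three improvements discussed in \cite{KT17} do not lower this bound.

\smallskip\noindent{\bf Unsatisfiability checking} skips unsatisfiable sorted antecedents and deletes some succedents. By Lemma~\ref{lem:valid}, no antecedent is skipped. The proof of Lemma~\ref{lem:modular} applies to each sorted entailment whichever succedents remain, so the queries together still give an encoding of $\Sigma_n$.

\smallskip\noindent{\bf The invertible frame rule} cancels all arrays of $H_n$ and adds their disjointness conditions to the antecedent. These conditions form an encoding of $\Sigma_n$. The decomposition disappears, but the solver then needs $n!$ lemmas for the single remaining query.

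\smallskip\noindent{\bf Splitting} produces entailments $\Pi_n\land\Sigma'\vdash u=0\land\Sigma''$, where $\Sigma'$ and $\Sigma''$ are parts of $\Sigma_n$. By Lemma~\ref{lem:modular}, each of them is invalid or needs $n!$ lemmas by itself.

\smallskip
The theorem also determines how small an exact encoding can be. The result parallels Goemans's $\Theta(n\log n)$ bound for the permutahedron~\cite{Goemans15}, from which we borrow the use of sorting networks.

\begin{corollary}[Size of Exact Encodings]
For $n\ge3$, every exact encoding of $\Sigma_n$ has at least $\log_2n!$ distinct atoms. Some exact encoding has size $O(n\log n)$.
\end{corollary}
\Proof
Let $E$ be exact with $k$ distinct atoms. For each truth assignment to these atoms that makes $E$ true, take its literals together with $\Pi_n$ and $u\ne0$. This set is a conflict, by exactness and Lemma~\ref{lem:valid}. These conflicts form a refutation, so $2^k\ge n!$.

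For the second claim, apply a sorting network with $O(n\log n)$ comparators~\cite{AKS83} to $x_1,\ldots,x_n$. Give each comparator two fresh output variables, and state that they equal its inputs in one of the two orders. Add $1\le t$ and $z_i+t\le z_{i+1}$ for the final outputs $z_1,\ldots,z_n$.
\Done

\begin{remark}
Theorem~\ref{thm:lower} does not cover nonlinear atoms, symmetry arguments, or fresh arithmetical variables defined by cases from variables outside $\Sigma_n$. It also does not cover translations that analyze the pure part. The conditional bounds of Section 5 apply to algorithms that use any of these.
\end{remark}

\section{Proof of Lower Bound}

This section proves Theorem~\ref{thm:lower}. We fix $n\ge3$, an encoding $E$ of $\Sigma_n$, and a refutation $\mathcal K$ of $F\equiv\Pi_n\land E\land u\ne0$.

Let $A$ be the finite set of atoms in $F$ and $\mathcal K$, and let $X$ be the set of their variables. We identify stores with vectors in $\N^X$. For $\alpha\in A$, let $\tau_\alpha$ be its extended term and $f_\alpha$ the linear form given by Lemma~\ref{lem:linear}. Let $M$ be a common multiple of the moduli of all these terms. If $\alpha$ is one of $R^k_i$ and $C^{kl}_{ij}$, then $\tau_\alpha=f_\alpha$ is the right-hand side minus the left-hand side, and we call it the {\em slack}.

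\subsection{A Ray of Stores for Each Layout}

Fix a permutation $\pi$. For $v\in\Q^X$, we write $v_{ij}$ for the coordinate of $v$ at the selected variable $y^{\pi(i)}_{ij}$. Let $V_\pi$ be the space of vectors $v\in\Q^X$ that are zero outside the $y$-variables and satisfy
\[
v_{ij}+v_{ji}=0\quad(i\ne j),\qquad\sum_{j\ne i}v_{ij}=0\quad(i\in[n]).
\]
The coordinates at unselected $y$-variables are unrestricted. Adding a member of $V_\pi$ to a vector does not change the slack of any selected inequality.

\begin{lemma}\label{lem:ray}
There are $s_\pi,d_\pi\in\N^X$ with the following properties.

{\rm(1)} $d_\pi\in(M\Z)^X$, and its value at every $y$-variable is at least $nM$.

{\rm(2)} For every $r\in\N$, the store $s_\pi+rd_\pi$ satisfies $E\land\Pos_n\land u=0$, and every selected inequality has slack $0$ there.

{\rm(3)} $f_\alpha(d_\pi)>0$ for every unselected inequality $\alpha$.

{\rm(4)} If $\alpha\in A$ and $f_\alpha(d_\pi)=0$, then $f_\alpha$ vanishes on $V_\pi$.
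\end{lemma}
\Proof
Consider the set of values of $(t,\vec w)$ for which $E$ holds when $x_i=(\pi(i)-1)t$ for all $i$. It is definable in Presburger arithmetic. By Ginsburg and Spanier~\cite{GS66}, it is a finite union of sets $\{g_0+\sum_{j\ge1}r_jg_j\mid r_j\in\N\}$, each given by finitely many vectors $g_j$ over $\N$. Since $E$ is an encoding, every value $t\ge1$ occurs. So one of these sets has a vector $g_j$ with $j\ge1$ whose $t$-coordinate is positive.

We extend $g_0$ to $s_\pi\in\N^X$ and $2g_j$ to $e\in\N^X$ as follows. Both vectors have layout $\pi$ and $u=0$. In $s_\pi$, every $y$-variable has the value $s_\pi(t)$. In $e$, selected $y$-variables have the value $e(t)$ and unselected ones have the value $e(t)/2$. All remaining coordinates are $0$.

For every $r\in\N$, the store $s_\pi+re$ satisfies $E\land\Pos_n\land u=0$, and the selected inequalities have slack $0$ there. The unselected inequalities have positive slack at $e$. Namely, the slack is $(n-1)e(t)/2$ for $R^k_i$, and it is $e(t)/2$ or $e(t)$ for $C^{kl}_{ij}$, according as one or both of its $y$-variables are unselected.

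A vector space over $\Q$ is not a finite union of proper subspaces. So there is an integer vector $v\in V_\pi$ such that $f_\alpha(v)\ne0$ for every $\alpha\in A$ whose form does not vanish on $V_\pi$. Put $d_\pi=M(\kappa e+v)$. We choose $\kappa\in\N$ so large that (1) holds and that $f_\alpha(d_\pi)$ has the sign of $f_\alpha(e)$ whenever $\alpha\in A$ and $f_\alpha(e)\ne0$. This gives $d_\pi\in\N^X$ and (3). Claim (2) holds because $s_\pi+rd_\pi$ differs from $s_\pi+rM\kappa e$ by a member of $V_\pi$. Finally, $f_\alpha(d_\pi)=0$ implies $f_\alpha(e)=0$ and then $f_\alpha(v)=0$, which gives (4).
\Done

\subsection{Moving the Contradiction}

No store with layout $\pi$ satisfies $\Pi_n\land u\ne0$. However, we can make $u$ positive and violate just one selected inequality $R^{\pi(i)}_i$, where $i$ is ours to choose.

For $i\in[n]$, we define a vector $\delta=\delta^i_\pi\in\Z^X$. Its value at $u$ is $1$. For distinct $j,l\ne i$, we put $\delta_{jl}=1$ if $j<l$ and $\delta_{jl}=0$ otherwise. For $j\ne i$, we put
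\[
\delta_{ji}=-\sum_{l\ne i,j}\delta_{jl},\qquad\delta_{ij}=1-\delta_{ji}.
\]
All other coordinates are $0$. Then
\begin{equation}\label{eq:delta}
\delta_{jl}+\delta_{lj}=1=\delta(u)\quad\hbox{for all }j\ne l,\qquad
\sum_{l\ne j}\delta_{jl}=0\quad\hbox{for all }j\ne i.
\end{equation}
Every coordinate is at least $-n$. So, by Lemma~\ref{lem:ray}~(1), the vector
\[
s^i_\pi=s_\pi+d_\pi+M\delta^i_\pi
\]
is a store.

We say that a linear form {\em ignores} $i$ if its coefficient at $y^k_{ij}$ is zero for all $j$ and $k$. The next lemma shows that a form shared by two layouts ignores some index, and that it cannot tell at which ignored index the violation lies.

\begin{lemma}\label{lem:ignore}
Let $f$ be a linear form that vanishes on $V_\pi$.

{\rm(1)} If $f$ also vanishes on $V_\rho$ and $\pi(i)\ne\rho(i)$, then $f$ ignores $i$.

{\rm(2)} If $f$ ignores both $i$ and $i'$, then $f(\delta^i_\pi)=f(\delta^{i'}_\pi)$.
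\end{lemma}
\Proof
(1) Each $y^k_{ij}$ is unselected for $\pi$ or for $\rho$. So its unit vector belongs to $V_\pi$ or to $V_\rho$.

(2) Let $i\ne i'$ and $v=\delta^i_\pi-\delta^{i'}_\pi$. This vector is zero outside the selected $y$-variables. By (\ref{eq:delta}), the matrix $(v_{jl})$ is antisymmetric, and its rows other than $i$ and $i'$ have sum $0$. The sum of all its entries is $0$, so rows $i$ and $i'$ have sums $\gamma$ and $-\gamma$ for some $\gamma$. Subtract $\gamma$ from $v_{ii'}$ and add $\gamma$ to $v_{i'i}$. The result belongs to $V_\pi$. The value of $f$ has not changed, since $f$ ignores $i$ and $i'$. Hence $f(v)=0$.
\Done

\subsection{Truth Assignments}

Let $\alpha\in A$ and let $s$ be any store. By Lemmas~\ref{lem:linear} and~\ref{lem:ray}~(1),
\[
\tau_\alpha(s+rd_\pi)=\tau_\alpha(s)+rf_\alpha(d_\pi).
\]
If $f_\alpha(d_\pi)=0$, the truth value of $\alpha$ at $s+rd_\pi$ does not depend on $r$. Otherwise it is constant for large $r$, and we call this constant the {\em limit value of $\alpha$ along $d_\pi$}. The limit value does not depend on $s$: it is true iff $\alpha$ is $\tau_\alpha\ge0$ and $f_\alpha(d_\pi)>0$.

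We define a truth assignment $\mu_\pi$ on $A$ by three clauses.
\begin{enumerate}
\item[(i)] If $f_\alpha(d_\pi)\ne0$, then $\mu_\pi(\alpha)$ is the limit value of $\alpha$ along $d_\pi$.
\item[(ii)] If $f_\alpha(d_\pi)=0$ and $f_\alpha$ ignores some $i$, then $\mu_\pi(\alpha)$ is the truth value of $\alpha$ at $s^i_\pi$.
\item[(iii)] Otherwise $\mu_\pi(\alpha)$ is false.
\end{enumerate}
In (ii) we have $\tau_\alpha(s^i_\pi)=\tau_\alpha(s_\pi)+Mf_\alpha(\delta^i_\pi)$. By Lemmas~\ref{lem:ray}~(4) and~\ref{lem:ignore}~(2), this number is the same for all $i$ that $f_\alpha$ ignores. So $\mu_\pi$ is well defined.

\begin{lemma}\label{lem:fool}
{\rm(1)} $\mu_\pi$ makes $F$ true.

{\rm(2)} If $\pi\ne\rho$, then some store satisfies all literals over $A$ that are true under both $\mu_\pi$ and $\mu_\rho$.
\end{lemma}
\Proof
(1) The form of an atom without $y$-variables ignores every index. So, for large $r$, the assignment $\mu_\pi$ agrees with the store $s=s^1_\pi+rd_\pi$ on all such atoms of $A$. This store has $s(u)=M$, and it coincides with $s_\pi+(r+1)d_\pi$ outside $u$ and the $y$-variables. By Lemma~\ref{lem:ray}~(2), $\mu_\pi$ makes $E$, $\Pos_n$ and $u\ne0$ true.

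The unselected inequalities are true by (i) and Lemma~\ref{lem:ray}~(3).

Let $\alpha$ be a selected inequality. By Lemma~\ref{lem:ray}~(2), we have $f_\alpha(s_\pi)=f_\alpha(d_\pi)=0$. If $\alpha$ is $R^{\pi(j)}_j$, choose $i\ne j$. If $\alpha$ is $C^{\pi(j)\pi(l)}_{jl}$, choose $i\notin\{j,l\}$, which is possible since $n\ge3$. In both cases $f_\alpha$ ignores $i$, and $f_\alpha(\delta^i_\pi)=0$ by (\ref{eq:delta}). So $\alpha$ has slack $0$ at $s^i_\pi$, and it is true by (ii).

(2) Choose $i$ with $\pi(i)\ne\rho(i)$. First take $r'$ so large that every $\alpha\in A$ with $f_\alpha(d_\rho)\ne0$ has its limit value along $d_\rho$ at $s'=s^i_\pi+r'd_\rho$. Then take $r$ so large that every $\alpha\in A$ with $f_\alpha(d_\pi)\ne0$ has its limit value along $d_\pi$ at $s=s'+rd_\pi$. It suffices to show that the truth value of each $\alpha\in A$ at $s$ is $\mu_\pi(\alpha)$ or $\mu_\rho(\alpha)$.

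{\em Case 1}: $f_\alpha(d_\pi)\ne0$. The value is $\mu_\pi(\alpha)$ by the choice of $r$.

{\em Case 2}: $f_\alpha(d_\pi)=0$ and $f_\alpha(d_\rho)\ne0$. The value at $s$ equals the value at $s'$, which is $\mu_\rho(\alpha)$ by the choice of $r'$.

{\em Case 3}: $f_\alpha(d_\pi)=f_\alpha(d_\rho)=0$. The value at $s$ equals the value at $s^i_\pi$. By Lemma~\ref{lem:ray}~(4), $f_\alpha$ vanishes on $V_\pi$ and on $V_\rho$. So it ignores $i$ by Lemma~\ref{lem:ignore}~(1), and the value is $\mu_\pi(\alpha)$ by (ii).
\Done

\noindent{\bf Proof of Theorem~\ref{thm:lower}}\quad
By Lemma~\ref{lem:fool}~(1), for each $\pi$ there is a conflict $K_\pi\in\mathcal K$ all of whose literals are true under $\mu_\pi$. If $K_\pi=K_\rho$ with $\pi\ne\rho$, then some store satisfies this conflict by Lemma~\ref{lem:fool}~(2), which is impossible. Hence $|\mathcal K|\ge n!$.

For the second claim, each conjunction $\Pi_n\land\Sorted(\Sigma^\circ)\land u\ne0$ with $\Sigma^\circ\in\Perm(\Sigma_n)$ is a conflict by Lemma~\ref{lem:valid}. These $n!$ conflicts form a refutation.
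\Done

A solver over the integers would add the atoms $z\ge0$ to $F$ for all variables $z$. This does not affect the proof, since the argument for Lemma~\ref{lem:fool}~(1) and clause (i) show that $\mu_\pi$ makes them true.

\section{Conditional Lower Bounds for Arbitrary Procedures}

This section drops all assumptions on how the checker works. We keep to classes in which each order is checked in polynomial time, so the cost cannot be attributed to integer arithmetic within one sorted entailment.

SETH~\cite{IP01} implies that, for every $\varepsilon>0$, satisfiability of Boolean circuits $C$ with $N$ inputs cannot be decided in time $2^{(1-\varepsilon)N}|C|^{O(1)}$. By the sparsification lemma~\cite{IPZ01}, ETH implies that 3-SAT with $N$ variables and clauses cannot be decided in time $2^{o(N)}$.

\subsection{Equivalence with Circuit Satisfiability}

\begin{theorem}[Equivalence with Circuits]\label{thm:circuit}
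The following can be computed in polynomial time.

{\rm(1)} From a circuit with $N\ge1$ inputs, a homogeneous entailment $\Pi\land\Sigma_n\vdash\Emp$ with $2^N\le n!\le(N+1)2^N$ that is valid iff the circuit is unsatisfiable.

{\rm(2)} From a homogeneous entailment with $n$ arrays in its antecedent, a circuit with $\lceil\log_2n!\rceil$ inputs that is unsatisfiable iff the entailment is valid.
\end{theorem}
\Proof
(1) Let $C$ be the circuit, and take the least $n$ with $n!\ge2^N$. Then $n\le N+1$ and $n!\le n2^N$. We build a NAND circuit $D$ of polynomial size with $n^2$ inputs. On the matrix of a permutation $\pi$, it computes the lexicographic rank of $\pi$ and applies $C$ to the last $N$ bits of that rank. Since $n!\ge2^N$, the circuit $C$ is satisfiable iff $D$ accepts some permutation matrix.

We represent the inputs of $D$ by the variables $p_{ik}$, and each gate by a fresh variable. For a gate $z$ with inputs $z_1,z_2$, we take
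\[
z\le t,\qquad t\le z+z_1,\qquad t\le z+z_2,\qquad z+z_1+z_2\le2t.
\]
If $t\ge1$ and $z_1,z_2\in\{0,t\}$, the unique solution is $z=0$ when $z_1=z_2=t$, and $z=t$ otherwise. Let $\Pi$ consist of $\Pos_n$, these inequalities, and $z=t$ for the output gate. By Lemma~\ref{lem:layout}, $\Pi\land\Sigma_n$ has a model iff $D$ accepts some permutation matrix. No model of $\Sigma_n$ satisfies $\Emp$, so the claim follows.

(2) The circuit reads its input modulo $n!$ as the rank of an ordering $\Sigma^\circ$. It then runs the polynomial-time test of Theorem~\ref{thm:upper}~(2).
\Done

\begin{corollary}[Optimality under SETH]
Let $0<\varepsilon<1$. Homogeneous entailments are decidable in time $(n!)^{1-\varepsilon}L^{O(1)}$ iff circuit satisfiability is decidable in time $2^{(1-\varepsilon)N}|C|^{O(1)}$. Under SETH, there is no such procedure.
\end{corollary}

\subsection{Entailments without Pure Parts}

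The hard instances so far have large pure parts. Without pure parts we still obtain a bound of the form $n^{\Omega(n)}$ under ETH, although we do not determine the constant in the exponent. The proof guesses a multiset of values and leaves only their arrangement to the instance, a device we take from Cygan et al.~\cite{Cygan17}. A bound of this form is known for integer programs with $n$ constraints~\cite{KPW19}. There the hardness comes from integrality, whereas here each order is a linear program.

\begin{theorem}[Purely Spatial Entailments]\label{thm:eth}
Consider entailments $\Sigma\vdash\Emp$, where $\Sigma$ consists of $n\ge1$ atoms $\Arr(a+1,b)$ or $\Arr(a,b)$ with homogeneous $a,b$. They are decidable in time $n!\cdot L^{O(1)}$. Under ETH, they are not decidable in time $2^{o(n\log n)}L^{O(1)}$.
\end{theorem}
\Proof
Such an entailment is valid iff all the formulas $\Sorted(\Sigma^\circ)$ are unsatisfiable. Each of them is equivalent to a homogeneous system. This gives the upper bound.

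For the lower bound, we first turn a 3-CNF formula into equations over $\{0,1\}$. We take $v+\bar v=1$ for each variable, and $\ell_1+\ell_2+\ell_3=1+z+z'$ with fresh unknowns $z,z'$ for each clause. The system is solvable iff the formula is satisfiable. Each side of an equation takes values in $\{0,1,2,3\}$. Let $N$ be the total number of equations and unknowns, which is linear in the number of variables and clauses.

Let $r$ be least with $r\lfloor\log_2r\rfloor\ge N$, and put $\beta=\lfloor\log_2r\rfloor$. Then $r\log r=O(N)$ and $r=o(N)$. Divide the equations into $r$ groups of at most $\beta$. Add up each group with the multipliers $1,4,\ldots,4^{\beta-1}$. By uniqueness of base-$4$ expansions, the resulting $r$ equations have the same solutions over $\{0,1\}$. Their coefficients are at most $4^\beta\le r^2$.

Divide the unknowns into $r$ groups of at most $\beta$ as well. An assignment is then given by a sequence of $r$ strings of $\beta$ bits. Each such sequence is a rearrangement of a nondecreasing sequence $\omega=(\omega_1,\ldots,\omega_r)$, and there are $\binom{r+2^\beta-1}{r}\le4^r$ choices of $\omega$.

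Fix $\omega$. In the $r$ equations, replace each constant term $c$ by $ct$. Replace the $j$-th unknown of group $i$ by the sum of those $p_{ik}$ for which the $j$-th bit of $\omega_k$ is $1$. Under layout $\pi$, this sum is $t$ times the $j$-th bit of $\omega_{\pi(i)}$. Let $\Pi_\omega$ consist of these equations and $\Pos_r$. By Lemma~\ref{lem:layout}, $\Pi_\omega\land\Sigma_r$ has a model iff some rearrangement of $\omega$ solves the system.

Write the $4r$ equations of $\Pi_\omega$ as $8r$ inequalities. For each inequality $a\le b$, add the atom $\Arr(z+a,z+b)$ with its own fresh variable $z$ to $\Sigma_r$, and call the result $\Sigma_\omega$. The new atom forces $a\le b$. Conversely, when the inequalities hold, large values of the fresh variables put the new arrays at positive addresses and apart from all other arrays. So $\Sigma_\omega$ has a model iff $\Pi_\omega\land\Sigma_r$ has one.

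Thus the 3-CNF formula is unsatisfiable iff all the entailments $\Sigma_\omega\vdash\Emp$ are valid. Each of them has $9r$ arrays and size $N^{O(1)}$. A procedure with the stated running time would therefore decide 3-SAT in time $4^r\,2^{o(r\log r)}N^{O(1)}=2^{o(N)}$.
\Done

\section{Conclusion and Future Work}

We have determined the worst-case cost of modular translations for simple entailments, measured in theory lemmas over linear and divisibility atoms. It is $n!$ up to a polynomial factor, where $n$ counts the spatial atoms of the antecedent only. On the entailments $H_n$, no encoding of the heap saves a single case over the sorted decomposition. Under SETH, no algorithm of any kind replaces $n!$ by $(n!)^{1-\varepsilon}$ on homogeneous entailments. These are worst-case statements, and they are compatible with the large speedups measured in \cite{KT17}.

Three questions remain. Our pure part $\Pi_n$ has size $\Theta(n^4)$, and we do not know whether a pure part of nearly linear size can force $n!$ lemmas. Our lower bounds use sums of variables, so they leave open an algorithm with time $2^{O(n)}L^{O(1)}$ for difference constraints and address terms of the form $x+c$. Finally, our removal of the factor $m!$ is proved only for a single succedent without existential variables. The cost of ordering existentially quantified arrays needs a separate analysis.

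\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:fail}}

We evaluate all terms under $s$. Let $I_j=\{a'_j,\ldots,b'_j\}$, and let $D$ be the union of the intervals $\{a_i,\ldots,b_i\}$. Since $s\models\Sorted(\Sigma^\circ)$, there are heaps that satisfy $\Sigma$ under $s$, and all of them have domain $D$.

Formula (a) says that $I_j$ is empty. When all $I_j$ are nonempty, the other formulas have the following meanings. Formula (b) says that $I_j$ meets $I_l$. The formulas (c) say that $I_j$ contains an address below $D$, above $D$, or in a gap of $D$. Formula (d) says that $\sum_j|I_j|<|D|$.

We first show the if part. Suppose that $s$ satisfies a member of $\Fail(\Sigma^\circ,\Sigma')$. Let $h$ be the model of $\Sigma$ whose array cells all contain one number that is not the value of any term of $\Sigma'$. Assume $s,h\models\Sigma'$. Then the sets $I_j$ are nonempty and partition $D$, so all formulas (a)--(d) are false. By the choice of $h$, each points-to atom of $\Sigma'$ lies at a points-to atom of $\Sigma$ with the same content, so all formulas (e) are false. This is a contradiction, and hence $s,h\not\models\Sigma'$.

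For the only-if part, suppose that $s$ satisfies no member of $\Fail(\Sigma^\circ,\Sigma')$. By (a)--(c), the sets $I_j$ are nonempty, pairwise disjoint and contained in $D$. By (d), they cover $D$. By (e), each points-to atom of $\Sigma'$ lies at a points-to atom of $\Sigma$ with the same content. Hence every heap that satisfies $\Sigma$ under $s$ also satisfies $\Sigma'$.
\Done

\end{document}
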